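\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{dfn}{Definition}
\newtheorem{theo}[dfn]{Theorem}
\newtheorem{prop}[dfn]{Proposition}
\newtheorem{lem}[dfn]{Lemma}

\newcommand{\oL}{\mathcal{L}}
\newcommand{\oR}{\mathcal{R}}
\newcommand{\oN}{\mathcal{N}}
\newcommand{\oP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\qz}{\mathcal{Q}_{\mathbb{Z}}}
\newcommand{\ov}{\overline}

\title{A direct proof of invertibility in dead-ending no-$\mathcal{P}$-universes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Renault proved that, in a mis\`ere universe of dead-ending games with no
$\oP$-position, every game has its conjugate as an inverse.
We prove this by a single induction with three short cases, using no
invertibility criterion.
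We also give a short proof of his second theorem, that the sum of two universes
with quotient $\qz$ has quotient $\qz$, which needs no description of the
options of their games.
\end{abstract}

\section{Introduction}

In a combinatorial game under the mis\`ere convention, two players, Left and
Right, take turns, and a player with no move available wins.
Positions often split into sums, and one would like to cancel a component
against its conjugate, as one does in normal play.
In mis\`ere play, this requires restricting the other components to a suitable
set of games, following Plambeck and Siegel~\cite{plambeck,ps}.

Renault~\cite{renault} showed that the cancellation is always valid in a
universe of dead-ending games with no second-player win.
His proof has two layers.
A criterion of Milley and Renault~\cite{deadends}, proved by induction with a
mirror strategy, reduces the problem to the case where the other component is
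an end.
A second induction, again with a mirror strategy, deals with the ends.
Stronger theorems have since been proved with the theory of tipping
points~\cite{mr,dmm}.
They give inverses modulo all dead-ending games, or all blocking games, and we
do not reprove them.
Renault's theorem can also be deduced from a recursive comparison test and a
lemma on ends, see~\cite[Lemmas~1.9 and~2.11]{hmm}; this route has the same two
layers.

We observe that one layer is enough.
We sort the other component by its outcome, rather than by who moves first.
A non-zero dead end is then just a game that one player wins whoever starts, and
it needs no induction of its own.
The ingredients are not new: the mirror strategy and both uses of the absence of
second-player wins appear in~\cite{renault}, and the outcome of a dead end
appears in~\cite[Lemma~3]{deadends}.
Our contribution is the arrangement that removes the criterion and the second
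induction.
We then apply the same method, copying winning moves from a game whose outcome
is known, to the other main result of~\cite{renault}.
No proof below relies on a cited result.

\subsection{Preliminaries}

All games are finite.
We write $G^L$ and $G^R$ for a Left and a Right option of $G$.
The \emph{followers} of $G$ are $G$ and the followers of its options, and the
\emph{birthday} $b(G)$ is the height of its game tree.
A move in the sum $G+H$ is a move in exactly one of $G$ and $H$.
The \emph{conjugate} $\ov G$ is obtained by exchanging the two players throughout
$G$.
We use the games $0=\{\cdot|\cdot\}$, $1=\{0|\cdot\}$ and $\ov 1=\{\cdot|0\}$.

A \emph{Left end} is a game with no Left option, and it is \emph{dead} if all its
followers are Left ends; likewise for Right.
A game is \emph{dead-ending} if every end among its followers is dead.

The mis\`ere outcome $o^-(G)$ is $\oL$ if Left wins whoever starts, $\oR$ if
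Right does, $\oN$ if the first player wins, and $\oP$ if the second player wins.
A \emph{winning move} is a move to a game that the mover wins playing second.
Thus a player wins playing first exactly when they have no move or have a winning
move.
In particular, Right has a move in every $\oL$-position, and Left in every
$\oR$-position.

As in~\cite{renault}, a \emph{universe} is a non-empty set of games closed under
sum, conjugation and taking options.
(Recent papers such as~\cite{dmm,hmm} require a further closure property, which
we do not assume.)

\begin{dfn}[\cite{plambeck,ps}]
Two games $G$ and $H$ are equivalent modulo a universe $\UU$, written
$G\equiv^-_\UU H$, when $o^-(G+X)=o^-(H+X)$ for all $X\in\UU$.
The quotient of $\UU$ is the monoid $\UU/{\equiv^-_\UU}$, each class being
labelled with its outcome.
\end{dfn}

A universe $\UU\neq\{0\}$ with no $\oP$-position contains $1$ and $\ov 1$.
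Indeed, it contains a game of birthday one, and the only other such game,
$\{0|0\}$, is a $\oP$-position.

Section~\ref{sec:inv} proves the invertibility theorem and then examines how far
the dead-ending hypothesis can be relaxed.
Section~\ref{sec:z}, which is independent of it, treats sums of universes with
quotient $\qz$.

\section{Invertibility in the absence of $\oP$-positions}
\label{sec:inv}

We begin with the main result.

\begin{theo}[{\cite[Theorem~3]{renault}}]
\label{th:main}
Let $\UU$ be a universe of dead-ending games that contains no $\oP$-position.
Then $G+\ov G\equiv^-_\UU 0$ for all $G\in\UU$.
\end{theo}

\begin{proof}
Let $G,X\in\UU$ and $D=G+\ov G$.
We show that $o^-(D+X)=o^-(X)$ by induction on $b(G)+b(X)$.
Applied to the options of $X$, the induction hypothesis tells us that
\begin{equation}
\label{eq:copy}
\text{a move in $X$ is winning in $D+X$ if and only if it is winning in $X$.}
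\end{equation}

\emph{Case 1: $X=0$.}
The game $D$ is its own conjugate and is not a $\oP$-position, so its outcome is
$\oN$, like that of $0$.

\emph{Case 2: $o^-(X)=\oL$, the case $o^-(X)=\oR$ being symmetric.}
Let Right start in $D+X$.
He has a move in $X$, and all such moves lose by~\eqref{eq:copy}.
If he moves in $G$ or $\ov G$, Left mirrors his move in the other, reaching
$G'+\ov{G'}+X$ for an option $G'$ of $G$.
This is an $\oL$-position by induction.
So Left wins $D+X$ playing second, and as $\oP$ is excluded, $o^-(D+X)=\oL$.

\emph{Case 3: $o^-(X)=\oN$ and $X\neq0$.}
Then $X$ is not an end, since in a non-zero dead end the player who can move
leaves the opponent without a move, and loses.
Hence each player has a winning move in $X$, and $o^-(D+X)=\oN$
by~\eqref{eq:copy}.
\end{proof}

The rest of this section is a complement, needed for neither of the two theorems.
The dead-ending hypothesis was used only to rule out ends in Case~3.
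Renault showed that it cannot simply be dropped, and asked which universes
without $\oP$-positions have all their games invertible.
Completing Case~3 gives the answer when inverses are required to be conjugates;
we do not consider other inverses.
Condition~(ii) below is the integer-invertibility of~\cite{dmm}, and the claim in
the proof is akin to~\cite[Lemma~2.19]{hmm}, which concerns blocking games.

\begin{prop}
For a universe $\UU\neq\{0\}$ with no $\oP$-position, the following are
equivalent:
\begin{enumerate}[(i)]
\item $G+\ov G\equiv^-_\UU0$ for all $G\in\UU$;
\item $1+\ov1\equiv^-_\UU0$;
\item $o^-(E+\ov1)=\oL$ for every Left end $E\in\UU$.
\end{enumerate}
\end{prop}

\begin{proof}
In $\UU$, Left's winning moves are her moves to $\oL$-positions.
As $1\in\UU$, (i) implies (ii).
Under (ii), Left wins $E+1+\ov1$ playing first for every Left end $E\in\UU$.
Her only move is to $E+\ov1$, which gives (iii).

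Assume (iii).
We claim that, for $X,Y\in\UU$, if $X+\ov1$ and $Y$ are $\oL$-positions, then so
is $X+Y$.
We use induction on $b(X)+b(Y)$.
Right has a move in $Y$ and $\oP$ is excluded, so it suffices to show that all
his moves in $X+Y$ lose.

Suppose he moves to $X^R+Y$.
If $X^R$ is a Left end, this is an $\oL$-position by (iii) and induction.
Otherwise Left has a winning move from $X^R+\ov1$ to some $X^{RL}+\ov1$, and
$X^{RL}+Y$ is an $\oL$-position by induction.

Suppose he moves to $X+Y^R$.
If $Y^R$ is not a Left end, some $Y^{RL}$ is an $\oL$-position, and so is
$X+Y^{RL}$ by induction.
If $Y^R$ and $X$ are both Left ends, Left wins at once.
Finally, let $Y^R$ be a Left end while $X$ is not.
As $X$ is a Right option of $X+\ov1$, some $X^L$ is an $\oL$-position.
So is $X^L+Y^R$, by (iii) and induction applied to the pair $(Y^R,X^L)$.
This proves the claim.

We now repeat the proof of Theorem~\ref{th:main}.
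Up to symmetry, the only missing step is that Left wins $D+X$ playing first when
$X$ is a Left end.
This is clear if she has no move in $D$.
Otherwise, since $o^-(D)=\oN$, some $D^L$ is an $\oL$-position, and so is $D^L+X$
by (iii) and the claim.
\end{proof}

In Renault's counterexample, condition (iii) fails for $E=\{\cdot|1+1\}$.

\section{Sums of universes with quotient $\qz$}
\label{sec:z}

The quotient $\qz$ is the group $(\ZZ,+)$, with the negative integers labelled
$\oL$, zero labelled $\oN$, and the positive integers labelled $\oR$.
Following~\cite{renault}, a \emph{witness function} of a universe $\UU$ is an
additive surjection $f:\UU\to\ZZ$ such that $o^-(G)$ is the label of $f(G)$ for
all $G\in\UU$.
If $\UU$ has quotient $\qz$, the quotient map is a witness function.
Conversely, the fibres of a witness function $f$ are the equivalence classes
modulo $\UU$: games of equal value are equivalent, and if $f(G)\neq f(H)$, any
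$X$ with $f(X)=-f(G)$ distinguishes $G$ from $H$.
So $\UU$ has quotient $\qz$ exactly when it has a witness function.

Renault characterises witness functions by four conditions on the values of
options, through five lemmas, and then checks these conditions on the sum of two
universes.
We keep his idea of testing a game against copies of $1$ or $\ov1$, but bypass
the characterisation.
We need only the following fact, which is essentially his Lemma~12, with the same
argument.

\begin{lem}
\label{lem:ends}
If $f$ is a witness function of a universe $\UU$, then $\UU$ contains a Left end
of each value $n\leqslant0$ and a Right end of each value $n\geqslant0$.
\end{lem}

\begin{proof}
We know that $\ov1\in\UU$, and $f(\ov1)<0$ since $o^-(\ov1)=\oL$.
Choose $K\in\UU$ with $f(K)+f(\ov1)=-1$.
Right's move from $K+\ov1$ to $K$ loses, so $f(K)\leqslant0$, which forces
$f(\ov1)=-1$.
The sums of zero or more copies of $\ov1$ are the required Left ends.
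The argument for Right is symmetric.
\end{proof}

To find Left's winning moves in one component of a sum, we now replace the other
component by a game of the same value taken from the universe of the first.

\begin{theo}[{\cite[Theorem~15]{renault}}]
If the universes $\UU_1$ and $\UU_2$ have quotient $\qz$, then
$\UU_1+\UU_2=\{G+H : G\in\UU_1,\ H\in\UU_2\}$ is a universe with quotient $\qz$.
\end{theo}

\begin{proof}
Sums, conjugates and options are computed component by component, so
$\UU_1+\UU_2$ is a universe.
Let $f_i$ be a witness function of $\UU_i$, let $G\in\UU_1$ and $H\in\UU_2$, and
put $s=f_1(G)+f_2(H)$.
We show by induction on $b(G)+b(H)$ that $o^-(G+H)$ is the label of $s$.
By symmetry between the players, it suffices to show that Left wins $G+H$ playing
first if and only if $s\leqslant0$.
Both statements hold when $G$ and $H$ are Left ends, so assume Left has a move.

Consider any $K\in\UU_1$ with $f_1(K)=f_2(H)$.
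Left wins $G+K$ playing first if and only if $s\leqslant0$.
Moreover, $o^-(G^L+H)=o^-(G^L+K)$ for every $G^L$ by induction, so
\begin{equation}
\label{eq:swap}
\text{a Left move in $G$ is winning in $G+H$ if and only if it is winning in $G+K$.}
\end{equation}

Suppose Left has a winning move in $G+H$.
Exchanging the two universes if necessary, we may assume it is in $G$.
By~\eqref{eq:swap}, she wins $G+K$ playing first, so $s\leqslant0$.

Conversely, suppose $s\leqslant0$.
We may assume that Left has a move in $G$ and that $f_2(H)\leqslant0$: take for
$G$ the component of positive value if there is one, and otherwise any component
in which she can move.
By Lemma~\ref{lem:ends}, we can choose $K$ to be a Left end.
Left then has a winning move in $G+K$, necessarily in $G$, and by~\eqref{eq:swap}
it also wins in $G+H$.
This completes the induction.

Finally, $s$ depends only on the game $G+H$.
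Indeed, let $G+H=G'+H'$ with $G'\in\UU_1$ and $H'\in\UU_2$, and choose
$J\in\UU_1$ with $f_1(J)=-s$.
Then $(G'+J)+H'=(G+J)+H$ has outcome $\oN$, so $f_1(G')+f_2(H')=s$.
The map $G+H\mapsto s$ is thus well defined.
It is additive and surjective, hence a witness function of $\UU_1+\UU_2$.
\end{proof}

\end{document}
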